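\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\Harm}{\mathrm{Harm}}

\begin{document}
\title{Small Panpredictors: Optimal Model Size and\\ Generalization to Unseen Tasks}
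\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A panpredictor is one model that can be post-processed to minimize many losses on many downstream tasks. We determine how large such a model must be, and how many tasks it must be trained on in order to serve tasks that it has never seen.

For group and hypothesis classes of complexity $d$, we give a deterministic algorithm that learns an $\eps$-panpredictor consisting of $\tO(1/\eps)$ if--then rules. It uses $\tO(d/\eps^2)$ samples and $\tO(1/\eps)$ calls to an ERM oracle. For finite classes the model occupies $\tO(d/\eps)$ bits, which is optimal even for one loss and unlimited data. Step calibration, the established route to panprediction, requires $\Omega(d/\eps^2)$ bits.

We then drop the requirement that tasks be specified in advance. After seeing $n$ examples and $m$ tasks from an arbitrary distribution over losses, groups and benchmarks, our predictor has expected excess loss $\tO(1/m+\sqrt{d/n})$ on a new task, where $d$ is now the complexity of a \emph{single} task. This rate is optimal up to logarithms, whereas calibration error cannot decay faster than $m^{-1/2}$. For tasks in adversarial order, the optimal rate is $\Theta(m^{-2/3})$. The main technical ingredient is a cost-sharing regularizer under which a long decision list satisfies group-wise guarantees at the sample cost of a single rule.
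\end{abstract}

\section{Introduction}

Suppose an agency publishes a model of the probability that a property will flood next year. An insurer uses it to price policies along the coast, a town to decide which streets to protect, and a lender to screen older houses. Each has its own loss, its own subpopulation, and its own benchmark that it could use instead. The agency can consult a few such users while training. Most of them, however, will appear only after the model is released.

Balakrishnan, Haghtalab, Hsu, Lee, and Zhao~\cite{pan} introduced \emph{panprediction} to formalize the goal of serving all these users with one predictor. They view training as the extraction of enough information to solve every downstream problem, and show that this can take about as many samples as solving one. Sample complexity does not say how much information has to be extracted. Their framework also requires every loss, group and hypothesis to come from classes that are declared before training, with the latter two of finite dimension.

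\begin{quote}
\emph{How much must a model retain in order to serve every loss and task? Can it serve tasks that were never declared, and how many tasks must it see first?}
\end{quote}

In this work, we answer these questions up to logarithmic factors. Let $\eps$ bound the excess loss on each group, weighted by the probability of the group. Table~\ref{tab} summarizes three results.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
 & Zero-one loss & Panprediction & Step calibration\\
\midrule
Bits needed for error $\eps$ & $\tT(d/\eps)$ & $\tT(d/\eps)$ & $\Omega(d/\eps^2)$\\
Error on a new task after $m$ random tasks & $\tT(1/m)$ & $\tT(1/m)$ & $\Omega(m^{-1/2})$\\
Average error over $m$ adversarial tasks & $\Theta(1/m)$ & $\Theta(m^{-2/3})$ & $\Omega(m^{-1/2})$\\
\bottomrule
\end{tabular}
\caption{Worst-case costs of serving many groups. In the first row, $d=\log(|\cG||\cH|)$. The lower bounds hold for any number of samples. In the first two rows, the upper bounds are attained together with the optimal sample complexity.}
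\label{tab}
\end{table}

\begin{enumerate}
\item \textbf{Optimal size at optimal sample complexity} (Theorems~\ref{thm:main} and~\ref{thm:size}). From $\tO(d/\eps^2)$ samples we learn a panpredictor made of $\tO(1/\eps)$ rules, each naming one group and one hypothesis. No encoding is substantially shorter in the worst case. Step calibration needs $1/\eps$ times as many bits, so no algorithm that outputs a step calibrated predictor can match this size.

\item \textbf{Unseen tasks} (Theorems~\ref{thm:tasks} and~\ref{thm:taskslb}). If tasks are drawn from an unknown distribution, then $\tT(1/\eps)$ training tasks are necessary and sufficient. The losses, groups and benchmarks in the support may form classes of infinite dimension. When each task brings one benchmark, $\tO(1/\eps^2)$ samples suffice, and no complexity parameter appears at all.

\item \textbf{Adversarial tasks} (Theorem~\ref{thm:adv}). If tasks arrive in arbitrary order, the optimal cumulative excess loss is $\Theta(m^{1/3})$, compared with $\Theta(1)$ for the zero-one loss alone. Here, serving many losses is polynomially harder than serving one.
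\end{enumerate}

The first two results rest on two ideas. A binary search over the predicted probability reduces all losses to logarithmically many layers of cost-sensitive classification. The nodes in a layer partition the domain, so they share one budget of about $1/\eps$ rules. Learning this many rules by uniform convergence would take $d/\eps^3$ samples. We avoid that cost by charging each rule a fixed fee, divided equally among the examples that use it. A chaining argument shows that the fees paid inside any group cover the overfitting inside that group.

\subsection{Related Works}

\paragraph{Panprediction and omniprediction}
Omniprediction~\cite{omni,lossoi,okk} treats many losses on one task. For panprediction, Balakrishnan et al.~\cite{pan} obtain deterministic predictors from $\tO(d/\eps^3)$ samples and order $1/\eps^2$ updates, and randomized predictors from $\tO(d/\eps^2)$ samples. Noarov and Roth~\cite{nr} attain the $\eps^{-2}$ rate with deterministic predictors by rounding an online-to-batch average. All of these panpredictors are step calibrated, and hence subject to Theorem~\ref{thm:size}(b). On a single task, Gibbs and Tibshirani~\cite{gt} avoid calibration by merging classifiers trained for different thresholds, and Bateni et al.~\cite{bateni} study how many linear scores an omnipredictor needs. Casacuberta et al.~\cite{casa} study separations between omniprediction and multigroup fairness.

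\paragraph{Multi-group learning}
For one loss~\cite{ry}, the \textsc{Prepend} algorithm of Tosh and Hsu~\cite{th} and the algorithm of Globus-Harris, Kearns, and Roth~\cite{gkr} learn decision lists of length $O(1/\eps)$ from about $d/\eps^3$ samples. Ours is a regularized version of these. Zhang, Hsu, and Balakrishnan~\cite{shaky} improve the rate of \textsc{Prepend} by adding noise. Okoroafor~\cite{oko} reaches $\tO(d/\eps^2)$ samples with $\tO(d^2/\eps^4)$ oracle calls and as many stored group--hypothesis pairs. We reduce both counts to $\tO(1/\eps)$. To our knowledge, short decision lists were not known to attain the optimal sample complexity, even for the zero-one loss.

\paragraph{Learning from sampled tasks}
Drawing tasks from a distribution goes back to Baxter~\cite{baxter}, whose bounds depend on the capacity of a prescribed family of hypothesis spaces. We prescribe no such family, and a new task uses no data of its own.

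\paragraph{Techniques}
The decomposition of losses into thresholds is classical~\cite{scher}, and our sufficient condition is a set-wise form of V-calibration~\cite{ucal,qz}. Estimating probabilities by cost-sensitive classification appears in~\cite{probing}, and recursive splitting at a threshold appears in isotonic regression~\cite{stout}. Our potential is Rosenthal's potential for fair cost sharing~\cite{rosenthal,ansh}. Penalties that depend on the mass of each cell have been used for decision trees~\cite{sn}.

\section{Models and Preliminaries}

Let $D$ be a distribution on $\cX\times\{0,1\}$. A loss is a function $\ell:\widehat{\mathcal Y}\times\{0,1\}\to[0,1]$. Its post-processing $k_\ell(v)$ is a minimizer of $(1-v)\ell(a,0)+v\ell(a,1)$ over $a\in\widehat{\mathcal Y}$. We assume that a minimizer exists, and ties are broken in any fixed way. Groups are identified with their indicators, and the usual measurability conditions are assumed. The notation $\tO$ hides factors polylogarithmic in $d$, $1/\eps$, $1/\delta$, $m$ and $n$. We write $a_+=\max\{a,0\}$.

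\subsection{Panprediction}

A \emph{task} is a triple $t=(\ell,g,\cH)$ consisting of a loss, a group and a class of benchmarks. The regret of a predictor $p:\cX\to[0,1]$ on $t$ is
\[
\Reg_t(p)=\sup_{h\in\cH}\ \E_D\Big[g(x)\big(\ell(k_\ell(p(x)),y)-\ell(h(x),y)\big)\Big].
\]

\begin{definition}[Panprediction]
A predictor $p$ is an $(\cL,\cG,\cH,\eps)$-panpredictor if $\Reg_{(\ell,g,\cH)}(p)\le\eps$ for all $\ell\in\cL$ and $g\in\cG$.
\end{definition}

When the classes are given in advance, we work in the setting of~\cite{pan}. Section~\ref{sec:tasks} does not need this assumption.

\begin{assumption}\label{as}
The prediction space is a subset of $[0,1]$, and $\ell(\cdot,y)$ has total variation at most $1$ for all $\ell\in\cL$ and $y$. The class $\cG$ has VC dimension $d_G$. The class $\cH$ has pseudo-dimension $d_H$ and takes values in a grid of $M\ge2$ points. We set $d=d_G+d_H+\log_2M$.
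\end{assumption}

\begin{remark}[Conditional Guarantees]
In~\cite{pan}, the conditional regret on $g$ must be at most $\eps/\sqrt{P_g}$, where $P_g=\Pr(g(x)=1)$, and $\gamma=\min_gP_g$ is treated as a constant. In our notation this reads $\Reg\le\eps\sqrt{P_g}$. Our lower bounds therefore apply to that definition unchanged, and our upper bounds apply with $\eps\sqrt\gamma$ in place of $\eps$. The resulting sample complexity $\tO(d/(\eps^2\gamma))$ matches the randomized bound of~\cite{pan}.
\end{remark}

\begin{definition}[Model Size]
Fix $(\cL,\cG,\cH)$. The model size of a guarantee is the least value of $\log_2|\cM|$ over families $\cM$ of predictors such that, for every $D$, some member of $\cM$ satisfies the guarantee.
\end{definition}

This definition permits any encoding, any amount of computation, and full knowledge of $D$.

\subsection{V-Calibration on Sets}

Step calibration on a set $A$ bounds $|\E[(y-p(x))\one[x\in A,\,p(x)\le v]]|$ for all $v$. We use a one-sided condition in which the label is compared with the threshold $v$ instead.

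\begin{definition}[V-Calibration Error]
For $A\subseteq\cX$, let
\[
V(p,A)=\sup_{v\in[0,1]}\max\Big\{0,\ \E\big[(y-v)\one[x\in A,\,p(x)\le v]\big],\ \E\big[(v-y)\one[x\in A,\,p(x)\ge v]\big]\Big\}.
\]
\end{definition}

\begin{definition}[Test Class]
A family $\cA$ of subsets of $\cX$ is a test class for a task $t$ if $\Reg_t(p)\le4\sup_{A\in\cA}V(p,A)$ for every $D$ and every $p$ with finite range. A task has dimension at most $d$ if it comes with a test class of VC dimension at most $d$.
\end{definition}

\section{Reducing Panprediction to a Tree of Classification Problems}

\subsection{From Losses to Sets}

Every task has a test class built from its own group and benchmarks. For a loss $\ell$, write $z(a)=\ell(a,0)-\ell(a,1)$.

\begin{lemma}\label{lem:test}
Let $t=(\ell,g,\cH)$ be a task.
\begin{enumerate}
\item[(a)] The sets $g\cap\{z(h(x))>s\}$ and $g\cap\{z(h(x))\le s\}$, for $h\in\cH$ and $s\in[-1,1]$, form a test class. In particular, every task with one benchmark has dimension at most $2$.
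\item[(b)] Under Assumption~\ref{as}, the sets $g\cap\{h(x)\in I\}$, for $h\in\cH$ and intervals $I$, form a test class.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B(v)=\min_a\{\ell(a,0)-vz(a)\}$ be the Bayes risk, and let $W(s)=\max_{v\in[0,1]}\{B(v)+vs\}$. The function $W$ is convex, with $W'\in[0,1]$ almost everywhere. Every action satisfies $\ell(a,0)\ge W(z(a))$, and therefore
\[
\ell(a,y)\ge W(z(a))-y\,z(a).
\]
For $a=k_\ell(v)$ equality holds, and $v$ attains the maximum defining $W(z(a))$. Thus $v$ is a subgradient of $W$ at $F(v):=z(k_\ell(v))$. In particular, $F$ is nondecreasing.

Fix $h$, and let $A_s=g\cap\{z(h(x))>s\}$ and $A'_s=g\setminus A_s$. Pointwise,
\[
\ell(k_\ell(p(x)),y)-\ell(h(x),y)\le\int_{F(p(x))}^{z(h(x))}(y-W'(s))\,ds.
\]
The regret against $h$ is therefore at most
\[
\int_{-1}^1\Big(\E\big[(y-W'(s))\one[x\in A_s,\,F(p(x))<s]\big]+\E\big[(W'(s)-y)\one[x\in A'_s,\,F(p(x))>s]\big]\Big)ds.
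\]
If the event $\{F(p(x))<s\}$ is nonempty, it equals $\{p(x)\le v\}$, where $v$ is the largest value of $p$ on it. Since $v$ is a subgradient at $F(v)<s$, we have $v\le W'(s)$. So the first expectation is at most $V(p,A_s)$. Symmetrically, the second is at most $V(p,A'_s)$. This proves (a).

For (b), let $N(s)$ count the adjacent grid points between which $\one[z>s]$ changes. Then $\int N(s)\,ds$ is the variation of $z$ on the grid, which is at most $2$. Together, $A_s$ and $A'_s$ split into $N(s)+1$ disjoint sets of the form $g\cap\{h\in I\}$. The error $V(p,\cdot)$ is subadditive over disjoint unions, and $\int_{-1}^1(N(s)+1)\,ds\le4$.
\end{proof}

\subsection{Binary Search over the Prediction}

Fix a depth $J\ge1$ and let $\tau=2^{-J}$. The nodes at level $j\in\{0,\dots,J\}$ are the $2^j$ dyadic subintervals of $[0,1]$ of length $2^{-j}$. Node $u$ has midpoint $\theta_u$.

A \emph{search tree} places a classifier $f_u:\cX\to\{0,1\}$ at each node of level less than $J$. A context starts at the root. It moves to the left half of $u$ if $f_u(x)=0$ and to the right half otherwise. The prediction $p(x)$ is the midpoint of the leaf it reaches. Let $\cX_u$ be the set of contexts that pass through $u$.

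Node $u$ is scored by the cost-sensitive loss
\[
c_u(b,y)=(1-\theta_u)\,y(1-b)+\theta_u\,(1-y)b,\qquad\text{so that}\quad c_u(0,y)-c_u(1,y)=y-\theta_u.
\]
The regret of a classifier $f$ at $u$ against the rule ``on $A$, answer $b$'' is
\[
R_u(f;A,b)=\E\big[\one[x\in\cX_u\cap A]\,(c_u(f(x),y)-c_u(b,y))\big].
\]
Let $e_j(\cA)$ be the supremum of $R_u(f_u;A,b)_+$ over nodes $u$ at level $j$, sets $A\in\cA$ and $b\in\{0,1\}$.

\begin{theorem}\label{thm:tree}
If $p$ is a search tree and $\cA$ is a test class for $t$, then $\Reg_t(p)\le2\tau+4\sum_{j=0}^{J-1}e_j(\cA)$.
\end{theorem}

\begin{proof}
It suffices to show that $V(p,A)\le\tau/2+\sum_je_j(\cA)$ for all $A\in\cA$. By symmetry we bound only $\E[(y-v)\one[x\in A,\,p(x)\le v]]$. This is zero if every leaf midpoint exceeds $v$, and at most $\tau/2$ if none does.

Otherwise, let $w$ be the leftmost leaf whose midpoint exceeds $v$. Let $U$ be the set of ancestors of $w$ at which the path to $w$ turns right. The event $\{p(x)\le v\}$ is the disjoint union of the sets $\cX_u\cap\{f_u=0\}$ over $u\in U$. For $u\in U$, the midpoint $\theta_u$ is at most the left endpoint of $w$, which is at most $v+\tau/2$. Hence
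\[
\E\big[(y-v)\one[x\in A,\,p(x)\le v]\big]\le\frac\tau2+\sum_{u\in U}\E\big[(y-\theta_u)\one[x\in\cX_u\cap A,\,f_u(x)=0]\big].
\]
The summand is $R_u(f_u;A,1)$, and $U$ has at most one node per level.
\end{proof}

\section{Small Panpredictors via Cost Sharing}\label{sec:algo}

\subsection{Decision Lists with Shared Costs}

Each $f_u$ will be a \emph{decision list}: a sequence of rules $(A_i,b_i)$ with $A_i\in\cA$ and $b_i\in\{0,1\}$. A context \emph{uses} the first rule whose set contains it, and receives that rule's bit. If there is no such rule, it receives $0$.

We train the levels from the root down, each on a fresh sample of size $n_0$. Write $\widehat\E$ for the average over this whole sample. For a list $f$ at node $u$, let $n_i$ be the number of examples in $\cX_u$ that use rule $i$. An example in $\cX_u$ pays the \emph{price}
\[
\pi_f(x)=\begin{cases}\tau n_0/n_i&\text{if $x$ uses rule $i$,}\\0&\text{if $x$ uses no rule.}\end{cases}
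\]
A proposed rule is credited with both the loss and the prices that it would save:
\[
\Gain_u(f;A,b)=\widehat\E\Big[\one[x\in\cX_u\cap A]\,\big(c_u(f(x),y)+\pi_f(x)-c_u(b,y)\big)\Big].
\]
For fixed $u$ and $b$, maximizing the gain takes one call to a \emph{weighted ERM oracle}, which returns a maximizer of $\sum_iw_i\one[x_i\in A]$ over $A\in\cA$. Let $\Harm(k)=\sum_{i=1}^k1/i$, and set $\rho=\tau\,\Harm(n_0)\ge\tau$.

\begin{algorithm}[h]
\caption{Cost-Sharing Search Tree}\label{alg}
\begin{algorithmic}[1]
\Require depth $J$, sample size $n_0$, class $\cA$, sampling access to $D$
\For{$j=0,\dots,J-1$}
\State Draw $n_0$ fresh examples, and let $f_u$ be the empty list for each node $u$ at level $j$
\For{each node $u$ at level $j$}
\While{$\max_{A\in\cA,\,b}\Gain_u(f_u;A,b)>2\rho$}
\State Put a maximizing rule $(A,b)$ at the front of $f_u$, and recompute the prices
\EndWhile
\EndFor
\EndFor
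\State \Return the search tree $(f_u)_u$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, fix $\eps,\delta\in(0,1)$, and let $\cA$ consist of the sets $g\cap\{h\in I\}$ for $g\in\cG$, $h\in\cH$ and intervals $I$. For suitable $J$ and $n_0$, Algorithm~\ref{alg} uses $\tO(d/\eps^2)$ samples and $\tO(1/\eps)$ oracle calls, and returns a search tree with $\tO(1/\eps)$ rules in total. With probability at least $1-\delta$, this tree is an $(\cL,\cG,\cH,\eps)$-panpredictor. If $\cG$ and $\cH$ are finite, it can be encoded in $\tO(\log(M|\cG||\cH|)/\eps)$ bits.
\end{theorem}

We prove Theorem~\ref{thm:main} by showing that the prices do not prevent termination (Lemma~\ref{lem:progress}), and that they make the empirical gain an upper confidence bound on the true regret (Lemma~\ref{lem:gen}).

\begin{lemma}\label{lem:progress}
Start from empty lists at one level, and put rules at the front of these lists in any order. If the rules have gains $G_1,G_2,\dots$ when inserted, then $\sum_k(G_k-\rho)\le1$. In particular, if every gain exceeds $2\rho$, the level receives at most $1/\rho$ rules.
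\end{lemma}

\begin{proof}
Consider the nonnegative potential
\[
\Phi=\sum_u\Big(\widehat\E\big[\one[x\in\cX_u]\,c_u(f_u(x),y)\big]+\tau\sum_{i\text{ a rule of }f_u}\Harm(n_i)\Big).
\]
The sets $\cX_u$ at one level partition $\cX$, so initially $\Phi\le1$. Suppose a new rule takes $r_i\ge1$ examples away from rule $i$. The term for rule $i$ falls by
\[
\tau\big(\Harm(n_i)-\Harm(n_i-r_i)\big)\ge\tau r_i/n_i,
\]
which is the total price of these examples divided by $n_0$. The new rule adds a term of at most $\tau\,\Harm(n_0)=\rho$. Including the change in loss, the $k$th insertion lowers $\Phi$ by at least $G_k-\rho$.
\end{proof}

\subsection{Prices Cover Overfitting}

We use the relative deviation bounds of Vapnik and Chervonenkis in the following form.

\begin{proposition}[see Section 5.1 of~\cite{bbl}]\label{prop:vc}
Suppose a class of events has at most $\Pi$ traces on any $2n_0$ points, and let $K\ge\log(8\Pi/\delta)$. With probability at least $1-\delta$ over $n_0$ samples, every event $E$ in the class satisfies
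\[
|\Pr(E)-\widehat\Pr(E)|\le2\sqrt{\widehat\Pr(E)K/n_0}+4K/n_0.
\]
\end{proposition}

\begin{lemma}\label{lem:gen}
There is a universal constant $C$ such that the following holds. Fix the sets $\cX_u$ at one level and a class $\cA$ of VC dimension at most $d'\ge1$. Suppose that $n_0\ge2$ and
\begin{equation}\label{eq:n}
n_0\ge\frac{64(J+2)K}{\tau^2},\qquad\text{where}\quad K=C\Big(d'\log n_0+\log\frac1{\tau\delta'}\Big).
\end{equation}
Then with probability at least $1-\delta'$, for every node $u$ at this level, every list $f$ with at most $1/\tau$ rules, and every rule $(A,b)$,
\[
R_u(f;A,b)\le\Gain_u(f;A,b)+\tau.
\]
\end{lemma}

\begin{proof}
We first give a deviation bound for pairs of lists, and then apply it along a chain of sublists of $f$.

\emph{Pairs of lists.} Fix $u$ and $r\in\{0,\dots,J+1\}$. Let each of $f'$ and $f''$ be a constant or a list with at most $2^r$ rules. For $A\in\cA$, put
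\[
\Delta(x,y)=\one[x\in\cX_u\cap A]\big(c_u(f'(x),y)-c_u(f''(x),y)\big),\qquad w=\widehat\Pr\big(x\in\cX_u\cap A,\ f'(x)\ne f''(x)\big).
\]
Split the event defining $w$ into four parts according to $(f'(x),y)$. Then $\Delta$ is a combination of the four indicators, with coefficients in $[-1,1]$. Each part is determined by at most $2^{r+1}+1$ members of $\cA$ and $O(2^r)$ bits. By Sauer's lemma, these events have $\exp(O(2^rd'\log n_0))$ traces on $2n_0$ points.

Apply Proposition~\ref{prop:vc} with $2^rK$ in place of $K$, and take a union bound over the at most $(J+2)/\tau$ pairs $(u,r)$. With probability at least $1-\delta'$, for all the choices above,
\begin{equation}\label{eq:dev}
\E\Delta-\widehat\E\Delta\le4\sqrt{\frac{2^rKw}{n_0}}+\frac{16\cdot2^rK}{n_0}\le\frac{\tau2^r}4\,w+\frac{48K}{\tau n_0}.
\end{equation}
The first step uses Cauchy--Schwarz over the four parts. The second uses the AM--GM inequality and $2^r\le2/\tau$.

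\emph{The chain.} Assume \eqref{eq:dev}, and fix $u$, $f$, $A$ and $b$. For $0\le r\le J$, let $f_r$ be the sublist of $f$ that keeps, in order, the rules with $n_i\ge n_02^{-r}$. The counts $n_i$ are those of the full list $f$. They sum to at most $n_0$, so $f_r$ has at most $2^r$ rules. Let $f_{-1}$ be the constant $b$, and let $f_{J+1}=f$, which has at most $2^J$ rules. Let $\Delta_r$ and $w_r$ be the quantities above for the pair $(f_r,f_{r-1})$. Telescoping gives
\[
R_u(f;A,b)=\sum_{r=0}^{J+1}\E\Delta_r,\qquad\Gain_u(f;A,b)=\sum_{r=0}^{J+1}\widehat\E\Delta_r+\widehat\E\big[\one[x\in\cX_u\cap A]\,\pi_f(x)\big].
\]

Let $r\ge1$, and consider an example $x\in\cX_u$. If $x$ uses no rule of $f$, or uses a rule that is kept in $f_{r-1}$, then $f_r(x)=f_{r-1}(x)$. So the two lists can disagree at $x$ only if $x$ uses a rule with $n_i<n_02^{-(r-1)}$, that is, only if $\pi_f(x)>\tau2^{r-1}$. Summing a geometric series,
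\[
\sum_{r=1}^{J+1}\frac{\tau2^r}4\,\one[f_r(x)\ne f_{r-1}(x)]\le\frac12\sum_{r\ge1:\ \tau2^{r-1}<\pi_f(x)}\tau2^{r-1}\le\pi_f(x).
\]
It follows that $\sum_{r\ge1}\tau2^rw_r/4\le\widehat\E[\one[x\in\cX_u\cap A]\,\pi_f(x)]$. Now sum \eqref{eq:dev} over $r$, and use $w_0\le1$ and \eqref{eq:n}:
\[
R_u(f;A,b)\le\Gain_u(f;A,b)+\frac\tau4+\frac{48(J+2)K}{\tau n_0}\le\Gain_u(f;A,b)+\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each set in $\cA$ is the intersection of a group with two threshold sets of a hypothesis, and there are at most $(M+1)^2$ relevant pairs of thresholds. By Sauer's lemma, $\cA$ has VC dimension $d'=O(d)$. By Lemma~\ref{lem:test}(b), it is a test class for every task $(\ell,g,\cH)$.

For each $J$, let $n_0=\tO(d/\tau^2)$ be the least integer allowed by Lemma~\ref{lem:gen} with $\delta'=\delta/J$. Choose the least $J$ for which $16J\rho\le\eps$. Then $1/\tau=\tO(1/\eps)$, and the algorithm uses $Jn_0=\tO(d/\eps^2)$ samples. By Lemma~\ref{lem:progress}, it inserts at most $J/\rho=\tO(1/\eps)$ rules. Each test of the loop condition takes two oracle calls, so there are at most $2(J/\rho+2^J)$ calls. A rule is encoded by its node, group, hypothesis, interval and bit, which gives the stated size.

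The sample at level $j$ is independent of the sets $\cX_u$ at that level, and every list has at most $1/\rho\le1/\tau$ rules. With probability at least $1-\delta$, Lemma~\ref{lem:gen} thus applies at all levels. The stopping condition then gives $e_j(\cA)\le2\rho+\tau\le3\rho$. By Theorem~\ref{thm:tree}, every task has regret at most $2\tau+12J\rho\le\eps$.
\end{proof}

Under the zero-one loss, post-processing a search tree returns the classifier at its root.

\begin{corollary}
For binary hypotheses and the zero-one loss, $\tO(d/\eps^2)$ samples and $\tO(1/\eps)$ oracle calls suffice to learn a decision list of length $\tO(1/\eps)$ that has regret at most $\eps$ on every group, with probability at least $1-\delta$.
\end{corollary}

\subsection{Lower Bounds on Model Size}

Setting both thresholds to $1$ in the definition of $(\cG,\cH,\eps)$-step calibration~\cite{pan} shows that it implies the multiaccuracy~\cite{hkrr} condition
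\begin{equation}\label{eq:ma}
\big|\E[(y-p(x))\,g(x)]\big|\le\eps\quad\text{for all }g\in\cG.
\end{equation}
Our lower bounds for calibration use only this consequence.

\begin{theorem}\label{thm:size}
Let $\eps$ be sufficiently small, and let $d\ge\log_2(1/\eps)$ be an integer. Each statement below holds for some finite classes with $\log(|\cG||\cH|)=O(d)$, even if randomized predictors are allowed.
\begin{enumerate}
\item[(a)] Panprediction for the zero-one loss alone has model size $\Omega(d/\eps)$.
\item[(b)] Condition~\eqref{eq:ma}, and hence step calibration, has model size $\Omega(d/\eps^2)$.
\end{enumerate}
In both cases, every group has probability at least $1/2$ under the hard distributions.
\end{theorem}

The proof is in Appendix~\ref{app:size}. At the optimal sample size, and up to logarithmic factors, a step calibrated model may thus need one bit per training example, while a panpredictor needs $\eps$ bits per example.

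\section{Panprediction for Unseen Tasks}\label{sec:tasks}

We now discard the classes $(\cL,\cG,\cH)$. The learner knows only the tasks that it has been shown. Each task has dimension at most $d\ge1$, and no relation between different tasks is assumed. By Lemma~\ref{lem:test}(a), the case $d=2$ already contains every bounded loss, every group and every single benchmark.

\subsection{Random Tasks}

The learner receives examples from $D$ and, independently, $m$ tasks drawn i.i.d.\ from an unknown distribution $\mu$. It is evaluated on a fresh task $t\sim\mu$. We take the positive part of the regret, so that doing well on some tasks cannot compensate for failing others.

\begin{theorem}\label{thm:tasks}
For every $\eps\in(0,1)$ and $m\ge1$, there is a learner that uses $m$ tasks and $\tO(d/\eps^2)$ samples and returns a search tree $p$ with $\tO(1/\eps)$ rules such that, for all $D$ and $\mu$,
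\[
\E\big[(\Reg_t(p)-\eps)_+\big]=\tO(1/m).
\]
The expectation is over training and the fresh task. Consequently, $m$ tasks and $n$ samples give
\[
\E\big[\Reg_t(p)_+\big]=\tO\Big(\frac1m+\sqrt{\frac dn}\Big).
\]
\end{theorem}

By Markov's inequality, $\tO(1/(\eps\beta))$ training tasks make the regret on a fresh task at most $2\eps$ with probability $1-\beta$. The number of samples depends only polylogarithmically on $1/\beta$.

\begin{proof}
A union of $m+1$ test classes has VC dimension $d'=O(d+\log m)$. Choose $J$ and $n_0$ as in the proof of Theorem~\ref{thm:main}, with this $d'$ and with $\delta'=1/m$. We prove the bound $12J^2/m$. It is trivial if $m<J$, so assume that $m_0=\lfloor m/J\rfloor\ge1$.

Modify Algorithm~\ref{alg} as follows. Each level receives its own $m_0$ tasks and draws $I$ uniformly from $\{0,\dots,m_0-1\}$. It then processes its first $I$ tasks in order. For each, it maximizes $\Gain_u(f_u;A,b)$ over the nodes $u$ of the level, the sets $A$ in that task's test class, and $b$. It inserts the maximizing rule if the gain exceeds $2\rho$. Lemma~\ref{lem:progress} bounds the number of rules as before.

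Fix a level $j$, and imagine continuing through all of its $m_0$ tasks. Let $G_i$ be the maximum gain of the $i$th task on arrival. By Lemma~\ref{lem:progress},
\[
\sum_{i=1}^{m_0}(G_i-2\rho)_+\le1.
\]
Let $G^{(j)}$ be the maximum gain of the fresh task $t$ against the lists that are actually returned at level $j$. Both $t$ and task $I+1$ have law $\mu$ and are independent of these lists, the earlier levels and the sample. So $G^{(j)}$ is distributed as $G_{I+1}$, and $\E(G^{(j)}-2\rho)_+\le1/m_0$.

Condition on all the tasks, including $t$, and on the earlier levels. Apply Lemma~\ref{lem:gen} to the union of the $m+1$ test classes, and let $Z_j$ indicate that its conclusion fails. Then $\E Z_j\le1/m$. Since $R_u\le1$ always, the test class $\cA_t$ of $t$ satisfies
\[
e_j(\cA_t)\le3\rho+(G^{(j)}-2\rho)_++Z_j.
\]
Theorem~\ref{thm:tree} and $2\tau+12J\rho\le\eps$ now give
\[
\E\big[(\Reg_t(p)-\eps)_+\big]\le4J\Big(\frac1{m_0}+\frac1m\Big)\le\frac{12J^2}m.
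\]
For the second claim, take $\eps=\tO(\sqrt{d/n})$.
\end{proof}

\begin{remark}[Covariate Shift]
A task may use any weight function $w:\cX\to[0,1]$ in place of a group. Since $w=\int_0^1\one[w>s]\,ds$, it suffices to apply Lemma~\ref{lem:test} to the groups $\{w>s\}$. These groups are nested, so the dimension grows by at most a constant factor over that of the task with $g=\cX$.
\end{remark}

The term $\sqrt{d/n}$ is necessary for $n\ge d$ by the classical lower bound for agnostic classification on a single task~\cite[Chapter 14]{dgl}. The term $1/m$ is also necessary, and calibration cannot attain it.

\begin{theorem}\label{thm:taskslb}
Fix $m\ge1$ and a learner that uses $m$ tasks and any finite number $n$ of samples. There are $D$ and $\mu$, with the zero-one loss and one benchmark per task, such that $\E[\Reg_t(p)_+]\ge1/(16m)$. There are also $D$ and $\mu$ such that the group $g$ of a fresh task satisfies $\E\big|\E_D[(y-p(x))g(x)]\big|=\Omega(m^{-1/2})$.
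\end{theorem}

The proof is in Appendix~\ref{app:tasks}.

\subsection{Adversarial Tasks}

The search tree fixes each level before training the next, which is safe because future tasks resemble past ones. Suppose instead that tasks $t_1,\dots,t_m$ are chosen by an adversary, while $D$ stays fixed. The learner must publish $p_i$ before seeing $t_i$.

For the zero-one loss alone, the learner can adopt the best benchmark on the new group whenever its regret is positive. This lowers the overall loss by that regret, so the positive regrets sum to $O(1)$ given enough samples~\cite{gkr}. Once the losses vary, no learner has such a guarantee.

\begin{theorem}\label{thm:adv}
There is a learner that uses $\mathrm{poly}(m,d)$ samples and satisfies $\E\sum_{i=1}^m\Reg_{t_i}(p_i)_+=O(m^{1/3})$ against every adversary. Conversely, for every learner with a finite sample budget, there are a distribution and a fixed sequence of tasks, each with one benchmark, for which this expectation is $\Omega(m^{1/3})$.
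\end{theorem}

The upper bound reduces to a fact about increasing sequences of convex functions.

\begin{lemma}\label{lem:convex}
Let $\psi_1\le\dots\le\psi_{m+1}$ be continuous convex functions on $[0,1]$ with slopes in $[-1,0]$. Suppose that they agree at $0$ and vanish at $1$. Then $\sum_{i=1}^m\|\psi_{i+1}-\psi_i\|_\infty\le m^{1/3}$.
\end{lemma}

\begin{proof}
The energy $\mathcal E(\psi)=\int_0^1(\psi-(\psi')^2)$ lies in $[-1,1/2]$. The difference $\Delta=\psi_{i+1}-\psi_i$ is nonnegative and vanishes at both endpoints. Integration by parts and convexity give $-\int\psi'_{i+1}\Delta'=\int\Delta\,d\psi'_{i+1}\ge0$. Therefore
\[
\mathcal E(\psi_{i+1})-\mathcal E(\psi_i)=\int\big(\Delta+(\Delta')^2-2\psi'_{i+1}\Delta'\big)\ge2\int\sqrt\Delta\,|\Delta'|\ge\frac83\|\Delta\|_\infty^{3/2}.
\]
Summing gives $\sum_i\|\psi_{i+1}-\psi_i\|_\infty^{3/2}\le1$, and H\"older's inequality finishes the proof.
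\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
\emph{Upper bound.} Let $\eta=m^{-2}$. All predictors take values on a grid of spacing $\eta/2$. Let $q_1=\E y$, and let $p_1$ be a constant estimate of it. Write $V_i=\sup_{A\in\cA_{t_i}}V(p_i,A)$.

On seeing $t_i$, the learner uses fresh samples to find $A_i\in\cA_{t_i}$ with $V(p_i,A_i)\ge V_i-\eta$. The pair $(p_i(x),\one[x\in A_i])$ partitions $\cX$ into $O(1/\eta)$ cells. Let $q_{i+1}(x)$ be the mean label on the cell of $x$, and let $p_{i+1}(x)$ be its rounded empirical estimate from further samples. By uniform convergence, $\mathrm{poly}(m,d)$ samples ensure that, with probability $1-1/m$, every search succeeds and $\E|p_i-q_i|\le\eta$ for all $i$. Failure adds at most $1$ to the expected total, so assume success.

Put $C_i(v)=\E(q_i(x)-v)_+$. The predictor $p_i$ is constant on the cells that define $q_i$, so
\[
\E\big[(y-v)\one[p_i>v]\big]=\E\big[(q_i-v)\one[p_i>v]\big]\ge C_i(v)-\eta.
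\]
The same holds with $\{p_i\ge v\}$. Also, $C_{i+1}(v)\ge\E[(y-v)\one[x\in E]]$ for every union $E$ of cells defining $q_{i+1}$. The choice $E=\{p_i>v\}$ gives $C_{i+1}\ge C_i-\eta$. The choices $E=\{p_i>v\}\cup A_i$ and $E=\{p_i\ge v\}\setminus A_i$ give
\[
\sup_v\big(C_{i+1}(v)-C_i(v)\big)\ge V(p_i,A_i)-\eta\ge V_i-2\eta.
\]
The functions $\psi_i=\max_{k\le i}C_k$ satisfy the hypotheses of Lemma~\ref{lem:convex}, and $C_i\le\psi_i\le C_i+m\eta$. Hence $V_i\le\|\psi_{i+1}-\psi_i\|_\infty+(m+2)\eta$. The total positive regret is at most $4\sum_iV_i\le4(m^{1/3}+3)$.

\emph{Lower bound.} Let $1/w$ be the least even integer that is at least $(4m)^{1/3}$. We construct a martingale $Q_0=1/2,Q_1,\dots,Q_m$ on $\{0,w,2w,\dots,1\}$. At step $i$, choose an interior grid point $v_i$ with $\Pr(Q_{i-1}=v_i)\ge w/2$. Use an independent coin to select an event $E_i\subseteq\{Q_{i-1}=v_i\}$ of probability exactly $w/2$. Set $Q_i=Q_{i-1}+w\sigma_i\one[E_i]$, where $\sigma_i$ is an independent uniform sign.

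The point $v_i$ exists. Each step adds $w^3/2$ to the variance, so $\mathrm{Var}(Q_{i-1})\le mw^3/2\le1/8$. At least half of the mass therefore lies on the fewer than $1/w$ interior points.

Let $x$ be uniform on $[N]$. Give each $x$ an independent copy of this process, and let $y\mid x\sim\mathrm{Ber}(Q_m(x))$. Task $i$ has group $g_i(x)=\one[E_i(x)]$, benchmark $h_i(x)=g_i(x)\one[\sigma_i(x)=1]$, and the cost-sensitive loss with threshold $v_i$. If $b_i(x)\in\{0,1\}$ is the post-processing of $p_i(x)$, then
\[
\Reg_{t_i}(p_i)=\frac1N\sum_xg_i(x)\,(Q_m(x)-v_i)\,(h_i(x)-b_i(x)).
\]
By the martingale property, $\E[g_ih_i(Q_m-v_i)]=w^2/4$, and $g_i(Q_m-v_i)$ has mean zero given the first $i-1$ steps. Condition on the at most $n$ sampled contexts. For any other $x$, everything the learner has seen before $t_i$ depends on the process at $x$ only through its first $i-1$ steps. So the term containing $b_i(x)$ has mean zero, and $\E\,\Reg_{t_i}(p_i)\ge w^2/4-n/N$.

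For large $N$, the expected total is at least $mw^2/8=\Omega(m^{1/3})$. Some realization of the processes attains this average.
\end{proof}

\section{Discussion}

One search tree attains, up to logarithmic factors, the optimal number of samples, model size and number of training tasks for panprediction. In each respect, all losses together cost no more than the zero-one loss. The bounds on size and tasks are unattainable for calibrated predictors. Several questions remain.
\begin{itemize}
\item Binary search uses the order on $[0,1]$. With three or more labels, do $\tO(1/\eps)$ rules and training tasks still suffice?
\item Our conditional guarantees cost a factor $1/\gamma$ in samples. Is this factor necessary for models of optimal size?
\item Can the logarithmic factors in Theorems~\ref{thm:main} and~\ref{thm:tasks} be removed?
\end{itemize}

\appendix
\section{Deferred Proofs from Section~\ref{sec:algo}}\label{app:size}

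\begin{proof}[Proof of Theorem~\ref{thm:size}]
In both parts, the label is a deterministic function $y(x)$ that we draw at random. If each fixed predictor succeeds with probability at most $e^{-L}$, then a family that serves every labeling has at least $e^L$ members.

(a) Let $k=\lfloor1/(8\eps)\rfloor$ and $\cX=([k]\times[d])\cup\{\bot\}$. The point $\bot$ has mass $1/2$ and label $0$. The other points have equal masses and independent uniform labels. Group $i$ consists of $\bot$ and the row $\{i\}\times[d]$. For $s\in\{0,1\}^d$, let $h_s(i,j)=s_j$ and $h_s(\bot)=0$. Then $|\cG||\cH|=k2^d$.

On each group, some hypothesis makes no error. A panpredictor must therefore err on at most a $2k\eps\le1/4$ fraction of each row. For a fixed predictor, the error probabilities at the $kd$ points are independent, lie in $[0,1]$ and have mean $1/2$. By Hoeffding's inequality, it succeeds with probability at most $e^{-kd/8}$.

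(b) Let $k=2^r$ be the largest power of two that is at most $1/(128\eps^2)$. Let $x=(j,u)$ be uniform on $[d]\times\{0,1\}^r$, with independent uniform labels. For each $s\in\{\pm1\}^d$ and each nonconstant parity $\chi:\{0,1\}^r\to\{\pm1\}$, include the group $g_{s,\chi}=\{(j,u):s_j\chi(u)=1\}$. There are fewer than $k2^d$ groups, each of mass $1/2$. Let $\cH$ contain the constants $0$ and $1$.

Fix $p$, replacing a randomized predictor by its mean. Define
\[
a_{j,\chi}=\frac1k\sum_u\big(y(j,u)-p(j,u)\big)\chi(u),\qquad Z=\frac1{d(k-1)}\sum_{j,\chi}|a_{j,\chi}|.
\]
Apply \eqref{eq:ma} to $g_{s,\chi}$ and $g_{-s,\chi}$, with $s_j$ the sign of $a_{j,\chi}$. This gives $\frac1d\sum_j|a_{j,\chi}|\le2\eps$ for every $\chi$. Success thus requires $Z\le2\eps\le1/\sqrt{32k}$.

Each $a_{j,\chi}$ is a constant plus $1/(2k)$ times a sum of $k$ independent signs. Adding a constant to a symmetric variable cannot lower its expected absolute value, so Khintchine's inequality gives $\E Z\ge1/\sqrt{8k}$. Moreover, $Z$ is a convex function of the vector of labels. By Cauchy--Schwarz and Parseval's identity, its Euclidean Lipschitz constant is at most $\lambda=\sqrt2/(k\sqrt d)$.

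Talagrand's inequality~\cite{tal} states that a convex $\lambda$-Lipschitz function of independent $[0,1]$-valued variables deviates from its mean by at least $a$ with probability at most $Ce^{-ca^2/\lambda^2}$, for universal constants $c,C>0$. With $a=1/\sqrt{32k}$, the success probability is at most $Ce^{-cdk/64}$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:tasks}}\label{app:tasks}

\begin{proof}[Proof of Theorem~\ref{thm:taskslb}]
We bound the average over a random instance. Some fixed instance then attains the bound.

For the first claim, let $x$ be uniform on $[2m]\times[N]$, where $N\ge2n$. Give each point an independent uniform label $y(x)$. Task $i$ has row $i$ as its group. Its benchmark equals $y$ on that row and $0$ elsewhere. Let $\mu$ be uniform on the $2m$ tasks.

With probability at least $1/2$, the fresh task is not a training task. In that case, at least half of the points in its row have labels that are independent of everything the learner saw. The row has mass $1/(2m)$, so the conditional expected regret is at least $1/(8m)$. This proves the first claim.

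For the second, let $x$ be uniform on $[N]$. Give each $x$ independent uniform signs $\sigma_1(x),\dots,\sigma_{2m+1}(x)$, and let $y(x)=\one[\sum_i\sigma_i(x)>0]$. A task has the zero-one loss, the benchmark $0$, and the group $\{\sigma_i=s\}$, where $i$ and $s\in\{\pm1\}$ are uniform.

With probability at least $1/2$, the index $i$ of the fresh task occurs in no training task. Then $\sigma_i(x)$ is independent of $p(x)$ at every unsampled $x$. On the other hand,
\[
\E[y(x)\sigma_i(x)]=\tfrac12\tbinom{2m}{m}4^{-m}=\Omega(m^{-1/2}).
\]
So $\E_D[(y-p(x))\sigma_i(x)]$ has expectation at least $\Omega(m^{-1/2})-n/N$. This quantity is at most the sum of the absolute biases on $\{\sigma_i=1\}$ and $\{\sigma_i=-1\}$. Averaging over $s$ and taking $N$ large proves the claim.
\end{proof}

Both bounds also hold for a learner that has seen fewer than $m$ tasks from the same $\mu$. Averaging over rounds gives the zero-one and step calibration lower bounds in the last row of Table~\ref{tab}.

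\end{document}
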